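\documentclass[oneside,english]{amsart}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\sdd}{\textsc{sdd}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{On Certifying SDD Inapproximability with Few Test Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One can prove that an element matrix has no good \sdd{} approximation by
evaluating it on two test vectors. We determine the worst-case strength of
this method, up to logarithmic factors, for general $n$-by-$n$ semidefinite
matrices whose null space is the constants. Let $\beta$ be the best bound
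that the method gives and let $\sigma$ be the true optimum. For every $b$
between a constant and $n^{1-\epsilon}$ we construct a matrix with
$\beta\le b$ and $\sigma=\Omega_\epsilon(b^2\log n)$. Conversely,
$\sigma=O(\beta^2\log^7n)$ always holds, so the exponent $2$ is optimal. We
also show that $\Theta(\log n)$ test vectors are necessary and sufficient to
determine $\sigma$ within a constant factor.
\end{abstract}
\maketitle

\section{Introduction}

Combinatorial preconditioners for scalar elliptic problems replace each
element matrix by a symmetric diagonally dominant (\sdd{})
matrix~\cite{ACST,BHV}. Avron, Shklarski, and Toledo~\cite{AST} showed that
some elements have no good replacement. Their proof evaluates the element
matrix on two well-chosen vectors. This paper asks how far that argument can
be taken. We show that it may detect only the square root of the true
approximation ratio, and that up to logarithms it never detects less.

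Let $\mathcal{A}_n$, $n\ge2$, be the set of real symmetric positive
semidefinite $n$-by-$n$ matrices whose null space is spanned by
$\mathbf{1}=[1\ldots1]^T$. The \sdd{} matrices in $\mathcal{A}_n$ are the
Laplacians of connected weighted graphs. As in~\cite{AST}, $\kappa(A,B)$ and
$\kappa(A)$ denote the generalized and the ordinary condition number on
$\mathbf{1}^\perp$.

\begin{defn}
Let $A\in\mathcal{A}_n$. Its \emph{approximation ratio} $\sigma(A)$ is the
infimum of $\kappa(A,B)$ over \sdd{} matrices $B\in\mathcal{A}_n$. The
\emph{energy} of an $n$-tuple $u$ of points in a real Hilbert space is
\[
\En(u)=\sum_{i,j}a_{ij}\langle u_i,u_j\rangle .
\]
We write $v\prec u$ if $|v_i-v_j|\le|u_i-u_j|$ for all $i,j$, and we set
\[
\beta_{r,r'}(A)=\sup\Bigl\{\frac{\En(v)}{\En(u)}:\
u\in(\R^r)^n\text{ nonconstant},\ v\in(\R^{r'})^n,\ v\prec u\Bigr\}.
\]
We abbreviate $\beta_r=\beta_{r,r}$ and $\beta=\beta_1$.
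\end{defn}

For $u,v\in\R^n$, the relation $v\prec u$ holds exactly when
$v^TBv\le u^TBu$ for every Laplacian $B$. Hence $\beta(A)$ is the best lower
bound on $\sigma(A)$ that follows from the inequality
\[
\kappa(A,B)\ge\frac{v^TAv}{v^TBv}\times\frac{u^TBu}{u^TAu}
\]
with one fixed pair of vectors. Example~3 of~\cite{AST} is the case
$u=(1,-1,0)$, $v=(1,1,-2)/3$. The number $\beta_r(A)$ is the corresponding
bound when each quadratic form is summed over $r$ test vectors.

Our main result is a family of examples. Throughout, $c$ and $C$ denote
positive absolute constants, $\log$ is the natural logarithm, and
$\gamma_r=\min\{1,4/(2r+1)\}$.

\begin{thm}\label{thm:lower}
\textup{(a)} For every $\epsilon\in(0,1)$ there are $c_\epsilon>0$ and
$n_\epsilon$ such that, if $n\ge n_\epsilon$ and $53\le b\le n^{1-\epsilon}$,
then some $A\in\mathcal{A}_n$ satisfies
\[
\beta(A)\le b\qquad\text{and}\qquad\sigma(A)\ge c_\epsilon\,b^2\log n .
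\]
\textup{(b)} If $n\ge2$, $r\ge1$, and $1\le b\le(n/\log n)^{\gamma_r}$, then
some $A\in\mathcal{A}_n$ satisfies $\beta_r(A)\le b$ and $\sigma(A)\ge cb^2$.

In both cases we can take $\kappa(A)\le10n^2$.
\end{thm}

The exponent $2$ cannot be increased, even with arbitrarily ill-conditioned
matrices.

\begin{thm}\label{thm:upper}
Every $A\in\mathcal{A}_n$ satisfies $\sigma(A)\le C\beta(A)^2\log^7n$.
\end{thm}

For matrices of polynomial condition number, the range of $b$ in
Theorem~\ref{thm:lower}(b) with $r=1$ is also optimal up to logarithms.

\begin{thm}\label{thm:ratio}
Every $A\in\mathcal{A}_n$ satisfies
$\sigma(A)\le C\beta(A)\,n\log^4(n\kappa(A))$.
\end{thm}

Theorem~\ref{thm:lower}(b) and Lemma~\ref{lem:proj} below also determine how
many test vectors are needed.

\begin{cor}
For all $n\ge2$ and $r\ge1$,
\[
c\,(n/\log n)^{\gamma_r}\le\sup_{A\in\mathcal{A}_n}
\frac{\sigma(A)}{\beta_r(A)}\le Cn^{5/r}.
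\]
In particular, two vectors can underestimate $\sigma$ by a factor
$cn/\log n$, and the supremum stays bounded as $n\to\infty$ if and only if
$r=\Omega(\log n)$.
\end{cor}

The closest earlier result that we know is the criterion of Beurling and
Deny~\cite{BD}, which says that $\beta(A)=1$ if and only if $A$ is a
Laplacian. Theorems~\ref{thm:lower} and~\ref{thm:upper} identify the optimal
power of $\beta$ in a quantitative form of that criterion. The bound
$\sigma(A)\le\kappa(A)$ is in~\cite{ACST}, and algorithms for matrices with
small $\sigma$ are in~\cite{JLM}. Our examples rest on the fact that Lipschitz
functions of a few linear forms are a much smaller class than all Lipschitz
functions. This fact has been used in optimal transport~\cite{NWR} and in the
theory of neural networks~\cite{EW}. Other borrowed ideas are credited where
they appear.

Every $A\in\mathcal{A}_n$ is an element matrix. Indeed, take the columns of
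the pseudoinverse of $A^{1/2}$ as the vertices of a simplex in
$\mathbf{1}^\perp$. The affine function with nodal values $f$ has gradient
$A^{1/2}f$, so the linear element has matrix $A$ for a suitable material
constant. We do not claim that our examples arise from standard elements in
two or three dimensions.

\section{Test Vectors as Certificates}

This section collects some standard tools. Writing $A$ as a sum of rank-one
semidefinite matrices shows that $\sqrt{\En}$ is a seminorm and that
$\En(Mu)\le\|M\|^2\En(u)$ for every linear map $M$. The energy depends only on
the Gram matrix of $u$, and it is the sum (or integral) of the energies of the
coordinates of $u$. If $g$ is a standard Gaussian vector, then
$\Ex\,\En(g\cdot u)=\En(u)$.

The first lemma is an instance of semidefinite duality.

\begin{lem}\label{lem:dual}
We have $1\le\beta_{r,r'}(A)\le\sigma(A)$ for all $r,r'$, and
$\beta_n(A)=\sigma(A)$.
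\end{lem}

\begin{proof}
If $v\prec u$, then the energy of $v$ with respect to any Laplacian is at most
that of $u$. This gives $\beta_{r,r'}\le\sigma$. Taking $v=u$ on a line gives
$\beta_{r,r'}\ge1$.

Let $1<s<\sigma(A)$, and regard all matrices as operators on
$\mathbf{1}^\perp$. The cone of Laplacians misses the set
$\{B:A\preceq B\preceq sA\}$. Hence some symmetric $Z\ne0$ has
$\operatorname{tr}(ZB)\le0$ on the cone and $\operatorname{tr}(ZB)\ge0$ on the
set. Split $A^{1/2}ZA^{1/2}=Z_+-Z_-$ into its positive and negative parts.
Minimizing over the set gives
$\operatorname{tr}Z_+\ge s\operatorname{tr}Z_-$.

Let $v$ and $u$ have Gram matrices $A^{-1/2}Z_+A^{-1/2}$ and
$A^{-1/2}Z_-A^{-1/2}$. Testing $Z$ on single edges gives $v\prec u$, so $u$ is
nonconstant because $Z\neq0$. Finally,
$\En(v)=\operatorname{tr}Z_+\ge s\En(u)$.
\end{proof}

The second lemma is the random projection argument of Johnson and
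Lindenstrauss~\cite{JL}, in the low-dimensional form of
Matou\v{s}ek~\cite{Mat}.

\begin{lem}\label{lem:proj}
We have $\sigma(A)\le Cn^{4/r}(1+(\log n)/r')\,\beta_{r,r'}(A)$. In
particular, $\sigma(A)\le Cn^{5/r}\beta_r(A)$.
\end{lem}

\begin{proof}
Let $u,v\in(\R^n)^n$ with $v\prec u$, and let $\Gamma$ be an $r$-by-$n$ matrix
of independent $N(0,1/r)$ entries. For $x\ne0$ we have
$\Pr(|\Gamma x|\le t|x|)\le(\sqrt e\,t)^r$. Take $t=n^{-2/r}/4$. By a union
bound and Markov's inequality, some $\Gamma$ satisfies both $tu\prec\Gamma u$
and $\En(\Gamma u)\le2\En(u)$.

Let $\Gamma'$ be an $r'$-by-$n$ matrix of independent $N(0,1/r')$ entries, and
let $\Lambda$ be the largest factor by which it stretches a nonzero difference
$v_i-v_j$. The chi-square tail bound gives
$\Ex\Lambda^2\le C(1+(\log n)/r')$. Since $\Gamma'v\prec(\Lambda/t)\Gamma u$,
\[
\En(v)=\Ex\,\En(\Gamma'v)\le2t^{-2}\,\Ex\Lambda^2\,\beta_{r,r'}(A)\,\En(u).
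\]
Now apply Lemma~\ref{lem:dual}.
\end{proof}

\section{Matrices That Hide Their Inapproximability}

In this section we prove Theorem~\ref{thm:lower}. The nodes are random points
of a high-dimensional cube, and the matrix has three levels of energy.
Low-degree polynomials are cheap, most other vectors are more expensive, and
one random direction is more expensive still. A Lipschitz function of a few
cheap vectors reaches only the second level. A Lipschitz function of all the
coordinates reaches the third.

\subsection{Random Nodes and a Random Direction}

Let $m=\lceil24\log n\rceil$. For a scalar or vector-valued function $h$ on
$\{\pm1\}^m$, let $\|h\|$ be its $L^2$ norm for the uniform probability
measure, and let
\[
I(h)=\sum_{S\subseteq\{1,\dots,m\}}|S|\,|\hat h(S)|^2
=\frac14\sum_{l=1}^m\Ex\,|h(x)-h(x^{(l)})|^2 .
\]
Here $\hat h(S)$ are the Fourier--Walsh coefficients, and $x^{(l)}$ is $x$
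with its $l$th sign flipped. Let $\mathcal{P}$ be the space of polynomials of
degree at most $K$ on the cube, where $1\le K\le m$. Let $N$ be its dimension
and $\Pi$ the orthogonal projector onto it. Every $h\in\mathcal{P}^r$
satisfies $|h(x)|\le\sqrt N\|h\|$.

Given nodes $x_1,\dots,x_n$ in the cube, we identify a function with its
vector of nodal values. We write $\langle f,f'\rangle_X=\frac1n\sum_if_if'_i$,
and $\|\cdot\|_X$ for the associated norm.

\begin{lem}\label{lem:sample}
Let $n$ exceed a suitable absolute constant, let $N\le n^{1/8}$, and assume
that $r=1$ or $K=1$. There are nodes $x_1,\dots,x_n$, a sign vector $\zeta$,
and a vector $z$ orthogonal to $\mathcal{P}$ in $\langle\cdot,\cdot\rangle_X$,
such that:
\begin{enumerate}
\item $|x_i-x_j|^2\ge m$ for $i\ne j$, and $\|h\|_X\le2\|h\|$ for all
$h\in\mathcal{P}$;
\item $\|z\|_X\le1$ and $\langle\zeta,z\rangle_X\ge1/2$;
\item for every $h\in\mathcal{P}^r$ and every $1$-Lipschitz
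$\varphi:\R^r\to\R^r$ with $\varphi(0)=0$,
\begin{align}
\|\varphi(h)-\Pi\varphi(h)\|_X
&\le\|\varphi(h)-\Pi\varphi(h)\|+4K^{-1/2}\|h\|,\label{eq:resid}\\
|\langle\varphi(h),z\rangle_X|&\le\eta\|h\|,\label{eq:corr}
\end{align}
where $\eta^2=C_0(N/n)^{\gamma_r}$ and $C_0\ge1$ is an absolute constant.
\end{enumerate}
\end{lem}

\begin{proof}
Choose the nodes independently and uniformly. Two nodes differ in fewer than
$m/4$ coordinates with probability at most $e^{-m/8}\le n^{-3}$. The Gram
matrix of the $N$ monomials in $\langle\cdot,\cdot\rangle_X$ has expected
squared Frobenius distance at most $N^2/n$ from the identity. Hence (1) holds
with probability tending to one.

By rescaling $h$ and $\varphi$, it suffices to prove (3) for $\|h\|=1$. If
$K=1$, then \eqref{eq:resid} follows from (1), since its left side is at
most~$4$. Suppose that $r=1$. The functions $\psi=\varphi(h)-\Pi\varphi(h)$
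are bounded by $2\sqrt N$. They have a $1/N$-net in the supremum norm of size
$e^{CN^2}$. To obtain it, discretize $h$ and $\Pi\varphi(h)$ in the unit ball
of $\mathcal{P}$, with $e^{CN\log N}$ choices, and discretize $\varphi$ on
$[-\sqrt N,\sqrt N]$, with $e^{CN^{3/2}}$ choices. By Hoeffding's inequality,
\[
\Pr\bigl(\|\psi\|_X^2>\|\psi\|^2+1/N\bigr)\le e^{-n/(8N^4)}
\]
for each fixed $\psi$. By a union bound, with probability tending to one every
$\psi$ satisfies $\|\psi\|_X\le\|\psi\|+3N^{-1/2}$. This implies
\eqref{eq:resid}, since $K\le N$. Fix nodes that satisfy (1) and
\eqref{eq:resid}.

Let $\mathcal{F}$ be the class of scalar functions $\phi(h)$, where
$h\in\mathcal{P}^r$, $\|h\|\le1$, and $\phi:\R^r\to\R$ is $1$-Lipschitz with
$\phi(0)=0$. Its members have $\|\cdot\|_X$ norm at most $2$. We claim that
its covering numbers in this norm satisfy
\begin{equation}\label{eq:entropy}
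\log\mathcal{N}(\delta)\le N(C_1/\delta)^{r+1/2}\qquad(0<\delta\le2)
\end{equation}
for an absolute constant $C_1$.

Put $\theta=\delta/17$. The unit ball of $\mathcal{P}^r$ has a $\theta$-net of
size at most $(3/\theta)^{rN}$. For each
$j=0,\dots,\lceil\log_2\sqrt N\rceil$, take a $\theta2^j$-net of the ball of
radius $2^j$ in $\R^r$, with at most $(3/\theta)^r$ points. Record the values
of $\phi$ on it, rounded down to multiples of $\theta2^j$. The logarithm of
the number of possible records is at most $N(3/\theta)^r\log(3/\theta)$. Two
functions with the same record differ by at most $3\theta(1+2|t|)$ at each $t$
with $|t|\le\sqrt N$. Replacing $h$ by a net point and $\phi$ by a
representative of its record therefore changes $\phi(h)$ by at most
$2\theta+15\theta=\delta$ in $\|\cdot\|_X$. This proves \eqref{eq:entropy}.

For independent random signs $\zeta$, Dudley's entropy bound, in the form
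given in the appendix of~\cite{SST}, states that for $0\le\alpha\le2$,
\[
\Ex\sup_{f\in\mathcal{F}}|\langle f,\zeta\rangle_X|
\le C\alpha+\frac C{\sqrt n}\int_\alpha^2\sqrt{\log\mathcal{N}(\delta)}\,d\delta .
\]
For $r=1$ take $\alpha=0$. For $r\ge2$ put $p=(2r+1)/4\ge5/4$, take
$\alpha=\min\{2,C_1(N/n)^{1/(2p)}\}$, and use
$\int_\alpha^\infty(C_1/\delta)^p\,d\delta\le4\alpha(C_1/\alpha)^p$. In both
cases the expectation is at most $C(N/n)^{\gamma_r/2}$.

Let $\zeta'$ be the projection of $\zeta$ on $\mathcal{P}$ in
$\langle\cdot,\cdot\rangle_X$. Then $\Ex\|\zeta'\|_X^2\le N/n$. Choose $\zeta$
so that both the supremum and $\|\zeta'\|_X^2$ are at most three times their
expectations. The vector $z=\zeta-\zeta'$ satisfies (2). Taking
$\phi=e\cdot\varphi$ for unit vectors $e\in\R^r$ gives \eqref{eq:corr}.
\end{proof}

\subsection{The Matrices}

The following example compares a function with its best polynomial model, as
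in Peetre's interpolation of Lipschitz operators~\cite{Pee}. Its logarithmic
factor comes from a set that is well separated but looks like the whole cube
to low-degree polynomials. Khot and Naor~\cite{KN} use codes in a related way
to obtain logarithmic lower bounds for metric embeddings.

\begin{example}\label{ex:main}
In the setting of Lemma~\ref{lem:sample}, let $T\ge1$ satisfy $KT\eta^2\le1$.
Define the symmetric matrix $A$ by
\[
f^TAf=\min_{h\in\mathcal{P}}\Bigl(I(h)+KT\|f-h\|_X^2\Bigr)
+KT^2\langle f,z\rangle_X^2 .
\]
A partial minimum of a semidefinite quadratic form is again such a form. This
one vanishes exactly on the constants, so $A\in\mathcal{A}_n$. We show that
\begin{equation}\label{eq:example}
\sigma(A)\ge KT^2/16,\qquad\beta_r(A)\le53T,\qquad\kappa(A)\le10KT^2\le10n^2.
\end{equation}

Let $u_i=x_i/\sqrt m$ and $v=\zeta/2$. Then $v\prec u$ by
Lemma~\ref{lem:sample}(1). The coordinates of $u$ lie in $\mathcal{P}$, so
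$\En(u)\le I(x/\sqrt m)=1$. Also $\En(v)\ge KT^2/16$. Lemma~\ref{lem:dual}
gives the first bound.

Now let $u,v\in(\R^r)^n$ be arbitrary with $v\prec u$. By Kirszbraun's
extension theorem, $v=\varphi(u)$ for a $1$-Lipschitz map
$\varphi:\R^r\to\R^r$. Let $h\in\mathcal{P}^r$ consist of minimizers for the
coordinates of $u$, and put $e=\|u-h\|_X$. Then $\En(u)\ge I(h)+KTe^2$. After
translating $u$ and $v$, we may assume that $h$ has mean zero on the cube and
that $\varphi(0)=0$. In particular, $\|h\|^2\le I(h)$.

The second formula for $I$ shows that $I(\varphi(h))\le I(h)$. The first
formula then shows that $h'=\Pi\varphi(h)$ satisfies $I(h')\le I(h)$ and
$\|\varphi(h)-h'\|^2\le I(h)/K$. Since $\|v-\varphi(h)\|_X\le e$, inequalities
\eqref{eq:resid} and \eqref{eq:corr} give
\[
\|v-h'\|_X\le e+5\sqrt{I(h)/K},\qquad
|\langle v,z\rangle_X|\le e+\eta\sqrt{I(h)}.
\]
Using $h'$ as the model for $v$, we obtain
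\[
\En(v)\le(1+50T+2KT^2\eta^2)\,I(h)+(2+2T)\,KTe^2\le53T\,\En(u).
\]

Finally, let $f\perp\mathbf{1}$ have minimizer $h$. Then
\[
\|f\|_X\le\|f-\hat h(\emptyset)\|_X\le\|f-h\|_X+2\sqrt{I(h)},
\]
so $\|f\|_X^2\le5f^TAf$. The choice $h=0$ gives $f^TAf\le2KT^2\|f\|_X^2$.
Since $KT\le\eta^{-2}\le n$, the last bound in \eqref{eq:example} follows.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (a), take $r=1$, $T=b/53$, and $K=\lfloor\delta\log n\rfloor$. If
$\delta=\delta(\epsilon)$ is small and $n$ is large, then
\[
N\le(em/K)^K\le(25e/\delta)^{\delta\log n}\le n^{\min\{\epsilon/2,\,1/8\}}.
\]
Hence $KT\eta^2\le Cn^{-\epsilon/2}\log n\le1$ for large $n$, and
\eqref{eq:example} applies.

For (b), take $K=1$. Then $N=m+1$ and $\eta^2\le C_2((\log n)/n)^{\gamma_r}$
for an absolute constant $C_2\ge53$. Take $T=b/C_2$. If $T<1$, or if $n$ is
too small for Lemma~\ref{lem:sample}, then $b$ is bounded by an absolute
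constant and the Laplacian of the complete graph will do. Otherwise
\eqref{eq:example} applies.
\end{proof}

\section{How Much Two Vectors Always Detect}

We now prove Theorems~\ref{thm:upper} and~\ref{thm:ratio}. Write
$\beta=\beta(A)$. By Lemma~\ref{lem:proj} we may assume that $n$ is large. In
this section $m=\lceil\log n\rceil$. Fix $u\in(\R^m)^n$ with $\En(u)=1$, and
let
\[
L=\max\{\sqrt{\En(f)}:\ f\in\R^n,\ f\prec u\}.
\]
Lemma~\ref{lem:proj} with $r=m$ and $r'=1$ gives
\begin{equation}\label{eq:reduce}
\sigma(A)\le C\log n\;\sup_uL^2 .
\end{equation}
Let $f$ attain the maximum. Write $f_i=F(u_i)$, where $F:\R^m\to\R$ is
$1$-Lipschitz and takes its values between $\min f_i$ and $\max f_i$.

Let $g$ be a standard Gaussian vector in $\R^m$, and put
$P_sG(x)=\Ex\,G(x+sg)$. Let $\Psi_s(x)\in L^2(\R^m)$ be the square root of the
density of $x+sg$. Then $P_{2s}=P_sP_{\sqrt3s}$, and
\begin{equation}\label{eq:psi}
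P_sG(x)=\int G\,\Psi_s(x)^2,\qquad
\langle\Psi_s(x),\Psi_s(x')\rangle=e^{-|x-x'|^2/(8s^2)}
=\Ex\,e^{\ii g\cdot(x-x')/(2s)}.
\end{equation}
The last identity is the usual Fourier feature representation of the Gaussian
kernel~\cite{RR}. We regard complex-valued functions of $g$ as elements of a
real Hilbert space.

\subsection{A Bound Linear in $\beta$}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
The tensors $\Psi_s(u_i)\otimes\Psi_s(u_i)$ have the same Gram matrix as the
functions $e^{\ii g\cdot u_i/(\sqrt2s)}$. For fixed $g$, the real and
imaginary parts of the latter are $\prec g\cdot u/(\sqrt2s)$. The tensors
therefore have energy at most $\beta/s^2$.

By \eqref{eq:psi}, $P_sG(u_i)$ is the inner product of the $i$th tensor with a
fixed operator, namely multiplication by $G$ compressed to the span of the
$\Psi_s(u_j)$. This operator has rank at most $n$, so its Frobenius norm is at
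most $\sqrt n\sup|G|$. Thus
\begin{equation}\label{eq:onescale}
\En(P_sG(u))\le n\beta\,s^{-2}\sup|G|^2 .
\end{equation}

Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme nonzero eigenvalues
of $A$. Since $\En(u)=1$, the points $u_i$ have diameter at most
$D=\sqrt{2/\lambda_{\min}}$, and we may assume that $|F|\le D$. Put
$s_k=2^k(nm\lambda_{\max})^{-1/2}$, and choose $J\le C\log(n\kappa(A))$ with
$s_J\ge D$. Then
\[
F=(F-P_{s_0}F)+\sum_{k=0}^{J-1}P_{s_k}(F-P_{\sqrt3s_k}F)+P_{s_J}F .
\]
We have $|F-P_sF|\le s\sqrt m$, so the first term has energy at most $1$.
Applying \eqref{eq:onescale} to the other terms gives
$L\le CJ\sqrt{mn\beta}$. The theorem follows from \eqref{eq:reduce}.
\end{proof}

\subsection{A Decomposition That Is Flat Near Cluster Centers}

For Theorem~\ref{thm:upper} we build $f$ from $u$ by two rounds of scalar
Lipschitz functions, each of which costs a factor $\beta$. The first round
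produces Fourier features, and the second squares their linear combinations.
The number of scales in $u$ is not bounded in terms of $n$, so each round must
handle many scales at once. We arrange this with the heavy paths of Sleator
and Tarjan~\cite{ST}.

For $k\in\mathbb{Z}$, a \emph{$k$-cluster} is a connected component of the
graph that joins $i$ and $j$ when $|u_i-u_j|\le n^{10}2^k$. The points of a
$k$-cluster have diameter at most $n^{11}2^k$. For very negative $k$ they
coincide, and we call their common value the \emph{center} of the cluster.
Inductively, a $k$-cluster inherits the center of one of its largest
$(k-1)$-clusters. Let $Z_k$ be the set of centers of $k$-clusters, so that
$Z_{k+1}\subseteq Z_k$. If $S'\subseteq S$ are clusters with $|S'|>|S|/2$,
then they have the same center.

Let $Q_t$ be the radial map of a Euclidean space that is zero for $|x|\le t$,
is the identity for $|x|\ge2t$, and has $|Q_t(x)|=2(|x|-t)$ in between. It is
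$2$-Lipschitz and moves no point by more than $t$. Choose $\rho$ with
$\max\{2,\sqrt m\}\le\rho\le C\sqrt{\log n}$ and $\Pr(|g|>\rho/2)\le n^{-8}$.
The balls of radius $2\rho2^k$ around the points $z\in Z_{k-1}$ are disjoint.
Define $F_k(x)=F(z+Q_{\rho2^k}(x-z))$ in each such ball, and $F_k=F$
elsewhere. Then $F_k$ is $2$-Lipschitz and $|F_k-F|\le\rho2^k$. Put
\[
H_k=P_{2^k}F_k,\qquad
G_k=\frac{F_k-P_{\sqrt3\,2^k}F_{k+1}}{7\rho2^k}.
\]
Then $H_k-H_{k+1}=7\rho2^kP_{2^k}G_k$, and $|G_k|\le(1+2+2\sqrt3)/7\le1$.

If $z\in Z_k$, then $F_k$ and $F_{k+1}$ equal $F(z)$ on the balls around $z$
of radii $\rho2^k$ and $\rho2^{k+1}$, respectively. Consequently,
\begin{gather}
P_{2^k}|G_k|(z)\le\frac6{7\rho}\,\Ex\bigl[|g|\,1_{|g|>\rho}\bigr]\le n^{-4},
\label{eq:small}\\
H_k\text{ and }H_{k+1}\text{ are $2n^{-8}$-Lipschitz on }\{|x-z|\le2^k\}.
\label{eq:flat}
\end{gather}
As $k\to-\infty$, $H_k$ tends to $F$ uniformly. The Lipschitz constant of
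$H_k$ is at most $2^{-k}\sup|F|$, which tends to zero as $k\to\infty$. We can
therefore fix $k_0<k_1$ such that
\begin{equation}\label{eq:ends}
f-7\rho\sum_{k=k_0}^{k_1}2^kP_{2^k}G_k(u)\prec u/4 .
\end{equation}

Let $\Omega$ be the event that
\[
n^{-10}|u_i-u_j|\le|g\cdot(u_i-u_j)|\le n|u_i-u_j|\qquad\text{for all }i,j.
\]
By a union bound, $\Pr(\Omega^c)\le n^{-8}$. A \emph{piece} is a pair
$a=(k,S)$, where $k_0\le k\le k_1$ and $S$ is a $k$-cluster. Its \emph{scale}
is $s_a=2^k$. Let $z$ be the center of $S$. For each $i$, define a function of
$g$ by
\[
\Phi_a(i)=1_S(i)\,1_\Omega\,
\Bigl[\exp\Bigl(\frac{\ii}2\,Q_{n^{-8}}\Bigl(\frac{g\cdot(u_i-z)}{s_a}\Bigr)\Bigr)-1\Bigr].
\]
Its modulus is at most $2$, and
\begin{equation}\label{eq:hole}
\Phi_a(i)=0\qquad\text{whenever }|u_i-z|\le n^{-9}s_a .
\end{equation}
By \eqref{eq:psi}, there is a real-linear map $U_a$ of norm $1$ that sends
$e^{\ii g\cdot(x-z)/(2s_a)}$ to $\Psi_{s_a}(x)$ for every $x$. We define
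\[
f_a(i)=s_a\int G_k\,\bigl(U_a\Phi_a(i)\bigr)^2,\qquad
\tilde f=7\rho\sum_af_a .
\]

\begin{lem}\label{lem:error}
We have $f-\tilde f\prec u/2$.
\end{lem}

\begin{proof}
Fix $i$ and $j$. Put $d=|u_i-u_j|$, and let $\Delta$ denote the difference of
the values at $i$ and $j$. Let $R_k=2^kP_{2^k}G_k(u)-\sum_Sf_{(k,S)}$. By
\eqref{eq:ends}, it suffices to show that $7\rho|\sum_k\Delta R_k|\le d/4$. We
divide the values of $k$ into three classes.

Suppose first that $i$ and $j$ lie in different $k$-clusters. Then
$2^k<n^{-10}d$, and the entries of $R_k$ are at most $5\cdot2^k$ in absolute
value. These $k$ contribute at most $20n^{-10}d$ to the sum.

Suppose next that $i$ and $j$ lie in one $k$-cluster, and that $u_i$ and $u_j$
are both within $n^{-9}2^k$ of its center $z$. By \eqref{eq:hole}, every
$f_{(k,S)}$ vanishes at $i$ and $j$. For a given $z$, these $k$ form an
interval $[k',k'']$. On it, $7\rho\sum\Delta R_k$ telescopes to
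$\Delta(H_{k'}-H_{k''+1})$, which is at most $4n^{-8}d$ in absolute value by
\eqref{eq:flat}. There are at most $n$ choices of $z$.

For each remaining $k$, the indices $i$ and $j$ lie in one cluster, and $u_i$
or $u_j$ has distance between $n^{-9}2^k$ and $n^{11}2^k$ from its center.
There are at most $Cn\log n$ such $k$. We show that each satisfies
$|\Delta R_k|\le Cn^{-2}d$, which proves the lemma for large $n$.

Let $a$ be the piece in question. Translate and rescale so that $z=0$ and
$s_a=1$, and assume that $|u_i|\le|u_j|$. For $l=i,j$ put
\[
e_l=\Phi_a(l)-(e^{\ii g\cdot u_l/2}-1).
\]
Then $\|e_l\|\le3n^{-4}$. Pointwise in $g$ we have
$|\Delta e|\le\frac32|g\cdot\Delta u|$. Moreover, $\Delta e=0$ unless
$g\notin\Omega$ or one of $|g\cdot u_i|$, $|g\cdot u_j|$ is at most $2n^{-8}$.
This event has probability $p\le n^{-8}(1+4/|u_i|)$, so
\[
\min\{1,|u_i|\}\,p\le5n^{-8}.
\]
By the Cauchy--Schwarz inequality, $\|\Delta e\|\le2dp^{1/4}$.

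Let $y(x)=|G_k|^{1/2}\Psi_1(x)$. This map is $1$-Lipschitz and bounded by $1$,
and $\|y(0)\|\le n^{-2}$ by \eqref{eq:small}. We have
\[
|G_k|^{1/2}U_a\Phi_a(l)=y(u_l)+\delta_l,\qquad
\delta_l=|G_k|^{1/2}U_ae_l-y(0).
\]
Thus $\|\delta_l\|\le4n^{-2}$ and $\|\Delta\delta\|\le2dp^{1/4}$. Since
$-R_k(l)=\int\operatorname{sign}(G_k)\,(2y(u_l)\delta_l+\delta_l^2)$, we get
\[
|\Delta R_k|\le Cd\bigl(n^{-2}+\|y(u_i)\|\,p^{1/4}\bigr).
\]
Finally,
$\|y(u_i)\|\,p^{1/4}\le n^{-2}+\min\{1,|u_i|\}\,p^{1/4}
\le n^{-2}+(5n^{-8})^{1/4}$.
\end{proof}

\subsection{A Bound Quadratic in $\beta$}

Let $q=\lceil20\log_2n\rceil$, and give the piece $(k,S)$ the \emph{color}
$(k\bmod q,\lfloor\log_2|S|\rfloor)$. There are at most $C\log^2n$ colors.

Suppose that $a=(k,S)$ and $a'=(k',S')$ are distinct pieces of the same color,
that $S$ meets $S'$, and that $k'\le k$. Then $k'\le k-q$, $S'\subseteq S$,
and $|S'|>|S|/2$. The two pieces have the same center, and the points of $S'$
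are within $n^{11}s_{a'}$ of it. By \eqref{eq:hole},
\begin{equation}\label{eq:nested}
s_{a'}\le n^{-20}s_a\qquad\text{and}\qquad\Phi_a=0\text{ on }S'.
\end{equation}
In particular, the $\Phi_a$ of one color have disjoint supports in
$\{1,\dots,n\}$.

\begin{lem}\label{lem:color}
The sum of the $f_a$ of any one color has energy at most $C\beta^2\log n$.
\end{lem}

\begin{proof}
All pieces in this proof have the given color. For each fixed $g\in\Omega$ we
have $s_a\Phi_a\prec2g\cdot u$. For two indices in the cluster of $a$, this
follows from the Lipschitz bound on $Q$. If exactly one of $i,j$ is in the
cluster, it follows from $|g\cdot(u_i-u_j)|\ge s_a$. The supports are
disjoint, so $\sum_a\pm s_a\Phi_a\prec4g\cdot u$ for every choice of signs.
Apply the definition of $\beta$ to the real and imaginary parts, and average
over the signs and over $g$. This gives
\begin{equation}\label{eq:first}
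\sum_a\En(s_a\Phi_a)\le32\beta .
\end{equation}

Let $G_k^\pm$ be the positive and negative parts of $G_k$, and put
$y_a^\pm=s_a(G_k^\pm)^{1/2}U_a\Phi_a$. Then
$f_a(i)=(\|y_a^+(i)\|^2-\|y_a^-(i)\|^2)/s_a$. We treat the two signs
separately and drop the superscript.

Let $w_a(i)=\langle g_a,y_a(i)\rangle$, where the $g_a$ are independent
standard Gaussian vectors in the finite-dimensional spans of the $y_a(i)$. Put
\[
W(i)=\sum_a\frac{w_a(i)^2}{s_a},\qquad
\Lambda=\max\Bigl\{1,\ \max_{a,i}\frac{|w_a(i)|}{s_a}\Bigr\}.
\]
We must bound the energy of $\Ex W$. At most $n$ of the variables
$w_a(i)/s_a$ are nonzero, and each has variance at most $4$. Hence
$\Ex\Lambda^2\le C\log n$. By \eqref{eq:first} and independence,
$\Ex\,\En(\sum_aw_a)\le32\beta$.

Fix the $w_a$. We shift their ranges so that a single Lipschitz function can
square all of them. Let
\[
w=\sum_aw_a+o,\qquad o=\sum_{a=(k,S)}\theta_a1_S,\qquad
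0\le\theta_a\le n^3\Lambda s_a .
\]
A piece \emph{separates} $i$ and $j$ if its cluster contains exactly one of
them. Let $t=t_{ij}$ be the largest scale of such a piece, or $0$ if there is
none. If the $\theta_a$ are independent and uniform, then
$\Pr(|w_i-w_j|<\Lambda t_{ij})\le2n^{-3}$. We can therefore fix the $\theta_a$
so that every pair satisfies
\[
|\Delta w|\ge\Lambda t .
\]
At most two pieces of each scale separate a given pair, so
$|\Delta o|\le4n^3\Lambda t\le4n^{-7}\Lambda|\Delta u|$.
Lemmas~\ref{lem:dual} and~\ref{lem:proj} then give
$\En(o)\le Cn^{-9}\beta\Lambda^2$.

We claim that $W\prec6\Lambda w$. Fix a pair $i,j$. Since the supports are
disjoint, the separating pieces contribute at most
$2\Lambda^2t\le2\Lambda|\Delta w|$ to $|\Delta W|$. If no cluster of this
color contains both $i$ and $j$, we are done. Otherwise let $a$ be the piece
of smallest scale whose cluster contains both. By \eqref{eq:nested}, the other
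such pieces vanish at $i$ and $j$. Hence
$|\Delta w-\Delta w_a|\le6n^3\Lambda t$.

If $|\Delta w_a|\ge12n^3\Lambda t$, then
\[
|\Delta(w_a^2)|/s_a\le2\Lambda|\Delta w_a|\le4\Lambda|\Delta w|.
\]
Otherwise $t>0$. The cluster of a separating piece of scale $t$ meets the
cluster of $a$ but does not contain it. By \eqref{eq:nested},
$t\le n^{-20}s_a$, and $w_a$ vanishes at $i$ or at $j$. Therefore
\[
|\Delta(w_a^2)|/s_a=|\Delta w_a|^2/s_a\le144n^{-14}\Lambda^2t
\le\Lambda|\Delta w|.
\]
This proves the claim.

A second application of the definition of $\beta$ now gives
\[
\sqrt{\En(W)}\le6\Lambda\sqrt\beta\,
\Bigl(\sqrt{\En\bigl(\textstyle\sum_aw_a\bigr)}+Cn^{-4}\Lambda\sqrt\beta\Bigr).
\]
By convexity and the Cauchy--Schwarz inequality,
$\sqrt{\En(\Ex W)}\le\Ex\sqrt{\En(W)}\le C\beta\sqrt{\log n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Summing over the colors, Lemma~\ref{lem:color} gives
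\[
\sqrt{\En(\tilde f)}\le7\rho\cdot C\log^2n\cdot\beta\sqrt{\log n}
\le C\beta\log^3n .
\]
Lemma~\ref{lem:error} gives $\sqrt{\En(f-\tilde f)}\le L/2$. Hence
$L\le L/2+C\beta\log^3n$, and the theorem follows from \eqref{eq:reduce}.
\end{proof}

Our results place the best power of $\log n$ in Theorem~\ref{thm:upper}
between $1$ and $7$, and we do not determine it. We also leave open whether
$\kappa(A)$ can be removed from Theorem~\ref{thm:ratio}.

\end{document}
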